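# Deco-FedSplit: Exact Convergence under Coarse Compression, at a Rate That Is Optimal in the Many-Worker Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`Eco-FedSplit` combines operator splitting with error-compensated compression, but it reaches only a neighborhood of the solution. This paper presents `Deco-FedSplit`, which converges in mean square to the exact solution of smooth, strongly convex federated problems. It uses exact proximal steps, independently randomized compressors and an uncompressed downlink. Its contraction factor is explicit. As the number of workers grows, this factor tends to $\max\{\rho,\sqrt D\}$, where $\rho$ is the factor of uncompressed `FedSplit` and $D$ is the relative distortion of the compressor. We also prove a lower bound for arbitrary protocols in which each worker sends $R$ bits per coordinate per round, with the dimension tending to infinity first. The upper and lower bounds on the contraction factor both tend to $\max\{\rho,2^{-R}\}$ as the number of workers grows.

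***Index Terms*—** Federated learning, operator splitting, error compensation, quantization, lower bounds

## 1. INTRODUCTION

In federated learning, workers minimize the average of their private losses by exchanging messages with a master. The communication cost depends on the number of rounds and on the number of bits per round. Reducing one usually increases the other.

`FedSplit` [1] addresses the number of rounds. For losses with condition number $\kappa$, it contracts the error by $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round. Khirirat, Magnússon and Johansson [2] added error-compensated compression to obtain `Eco-FedSplit`. For a compressor with error at most $\epsilon$, their main result (Theorem 3) states convergence at rate $\max\{\rho,1-\lambda\}$ to a ball of radius $\lambda\epsilon$, where $\lambda$ is a tuning parameter. Higher accuracy thus costs speed.

Such error floors can be removed by compressing differences or shrinking the quantizer range [3, 4], also in fixed-point and splitting methods [5, 6]. What remains is to determine how much speed must be lost. The scheme of [7] preserves the order of the iteration count with a bit rate that grows with $\kappa$. Tight analyses of error-feedback gradient methods appear in [8]. For independent unbiased compressors with variance parameter $\omega$, the best guarantee we know is that of ADIANA [9, 10]. With $n$ workers it needs $\tilde O(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$ rounds per digit of accuracy, which is the optimal order among linear-span methods [10]. This does not determine the contraction factor itself.

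For a single worker, Lin, Kostina and Hassibi [11] obtained a sharp answer. In high dimension, their quantized gradient descent contracts by the larger of the unquantized factor and $2^{-R}$. They note that their compensation mechanism fails with several workers, because no worker knows the errors of the others, and they leave that case open.

In this paper we show that a law of the same form holds for many heterogeneous workers with proximal steps. Our method, `Deco-FedSplit` (differential error compensation), has no error floor. Its mean-square contraction factor $r$ solves an explicit equation and tends to $\max\{\rho,\sqrt D\}$ as $n\to\infty$ (Theorem 1). It can use any compressor admitted in [2], given shared randomness and one extra scalar per message. Theorem 2 shows that the limit is optimal among all fixed-rate protocols in high dimension. For finite $n>2$ a gap remains between our bounds. For even $n$ it is at most a factor $1.62$ in $1/(1-r^2)$.

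**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For $z=(z_1,\dots,z_n)\in\mathbb R^{nd}$, let $\bar z=\frac1n\sum_i z_i$ and $(Jz)_i=2\bar z-z_i$. The map $J$ is orthogonal and $J^2=I$. We set $\mathbf{prox}_{\gamma f}(z)=\operatorname{argmin}_x\{f(x)+\|x-z\|^2/(2\gamma)\}$ and $\mathbf{refl}_{\gamma f}=2\,\mathbf{prox}_{\gamma f}-I$. Wasserstein distances are denoted by $W_1$ and $W_2$.

## 2. FedSplit

We consider $n\ge2$ workers and the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad \frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with solution $x^\star$. Throughout, each $f_i$ is $\mu$-strongly convex and $L$-smooth, $\kappa=L/\mu>1$, and $\gamma=1/\sqrt{\mu L}$. No similarity between the losses is assumed.

`FedSplit` iterates $z_i^{k+1}=\mathbf{refl}_{\gamma f_i}((Jz^k)_i)$. Each map $\mathbf{refl}_{\gamma f_i}$ is $\rho$-Lipschitz [1, 12]. The point $z_i^\star=x^\star-\gamma\nabla f_i(x^\star)$ satisfies

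$$z_i^\star=\mathbf{refl}_{\gamma f_i}((Jz^\star)_i),\qquad \bar z^\star=x^\star.\tag{2}$$

Starting from $z_i^0=x^0$, we therefore have $\|\bar z^k-x^\star\|^2\le\rho^{2k}E_0$, where

$$E_0=\frac1n\sum_i\|x^0-z_i^\star\|^2=\|x^0-x^\star\|^2+\frac{\gamma^2}{n}\sum_i\|\nabla f_i(x^\star)\|^2 .$$

We aim to keep this bound under compression, with as small a change to $\rho$ as possible.

## 3. Eco-FedSplit - LIMITATIONS

A map $Q$ is an *$\epsilon$-compressor* [2] if $\|Q(v)-v\|\le\epsilon$ for all $v$. `Eco-FedSplit` replaces $\bar z^k$ by the average $\hat z^k$ of the vectors $Q(z_i^k+(1-\lambda)e_i^{k-1})$, where $e_i^{k-1}$ is the previous compression error. It outputs $x^k=(1-\lambda)x^{k-1}+\lambda\hat z^k$. Its error floor can exceed the one stated in [2].

**Example 1.** Let every $f_i(x)=(\mu x_1^2+Lx_2^2)/2$, and let $Q(v)=v+(\epsilon,0)$. In the first coordinate and for $k\ge2$, we have $\hat z^k=z_i^k+\lambda\epsilon$ and $z_i^{k+1}=\rho(z_i^k+2\lambda\epsilon)$. Hence

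$$\lim_{k\to\infty}\|x^k-x^\star\|=\lambda\epsilon\,\frac{1+\rho}{1-\rho}=\sqrt\kappa\,\lambda\epsilon .$$

The radius in [2, Theorem 3] thus needs at least an extra factor $\sqrt\kappa$. We do not use that theorem. To remove the floor, we first convert absolute errors into relative ones.

**Definition 1.** *Let $D\in(0,1)$ and $p=1-D$. A random map $\mathcal C$ is a $D$-compressor with slack $\eta\ge0$ if, for all $v$,*

$$\mathbb E\,\mathcal C(v)=pv,\qquad \mathbb E\|\mathcal C(v)-pv\|^2\le pD(\|v\|^2+\eta^2).$$

*When $\eta=0$ we simply call it a $D$-compressor.*

A $D$-compressor is $p$ times an unbiased compressor with $\omega=D/p$. The slack serves only to account for rounding a scalar in Section 5. The next construction uses random rotations, as in [13].

**Lemma 1.** *Let $Q$ be measurable with $\|Q(u)-u\|\le\epsilon$ whenever $\|u\|=B$, where $B>\epsilon>0$. Put $D=\epsilon^2/B^2$ and $\chi=\mathbb E\langle Q(u),u\rangle/B^2$, with $u$ uniform on that sphere. If $O$ is a Haar orthogonal matrix, then*

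$$\mathcal C(v)=\frac{p\|v\|}{\chi B}\,O^TQ\!\left(\frac{B\,Ov}{\|v\|}\right),\qquad \mathcal C(0)=0,\tag{3}$$

*is a $D$-compressor, and $\|\mathcal C(v)\|\le4\|v\|$.*

*Proof.* Expanding $\|Q(u)-u\|^2\le DB^2$ gives

$$\mathbb E\|Q(u)\|^2\le(2\chi-p)B^2\le\chi^2B^2/p.$$

In particular $\chi\ge p/2$, which with $\|Q(u)\|\le2B$ gives the norm bound. The law of $\mathcal C(v)$ is invariant under orthogonal maps that fix $v$, so its mean is parallel to $v$. Since $\mathbb E\langle\mathcal C(v),v\rangle=p\|v\|^2$, the mean is $pv$. Finally $\mathbb E\|\mathcal C(v)\|^2\le p\|v\|^2$, so the variance is at most $pD\|v\|^2$. ∎

With $O$ drawn from shared randomness, a message consists of one output of $Q$ and the scalar $\|v\|$. An $\epsilon$-compressor permits any $B>\epsilon$. A larger range costs more bits, however, so the relevant question is the rate at a given $D$.

## 4. Deco-FedSplit

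Worker $i$ stores an estimate $h_i^k$ of $z_i^\star$ and its last compression error $e_i^k$. Starting from $h_i^0=x^0$ and $e_i^0=0$, it computes

$$\begin{aligned}
z_i^{k+1}&=\mathbf{refl}_{\gamma f_i}\big(2\bar h^k-h_i^k-\beta e_i^k\big),\\
q_i^{k+1}&=\mathcal C_i^k(z_i^{k+1}-h_i^k),\\
e_i^{k+1}&=z_i^{k+1}-h_i^k-q_i^{k+1},
\end{aligned}\tag{4}$$

and sends $q_i^{k+1}$. The master broadcasts $\bar q^{k+1}$, from which every node can track $\bar h$. The updates are

$$\begin{aligned}
h_i^{k+1}&=h_i^k+\frac\lambda p\,q_i^{k+1}+\frac{\alpha\beta D}{p}\big(2\bar q^{k+1}-q_i^{k+1}\big),\\
x^{k+1}&=\bar h^k+\frac\lambda p\,\bar q^{k+1}.
\end{aligned}\tag{5}$$

Compressing the difference from a stored vector follows [3]. Compensating inside the argument of the local operator follows [11], and a partial compensation of this kind is used for local SGD in [14]. Here each worker corrects for its own error, while the errors of the other workers enter only through an average. The last term in the update of $h_i$ is matched to this correction.

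Let $\theta=4(n-1)/n^2$. Define $r>0$ by $r^2\in(\max\{\rho^2,D\},1)$ and

$$(1-\rho^2)(1-D)\,(r^2-\rho^2)(r^2-D)=\theta\rho^2D\,(1-r^2)^2.\tag{6}$$

On this interval the left side increases from zero and the right side decreases to zero, so $r$ exists and is unique. The parameters are

$$\lambda=\frac{1-r^2}{1-\rho^2},\qquad \alpha=\frac{\lambda\rho^2}{r^2},\qquad \beta=\frac{\lambda(1-2/n)}{p+\alpha D}.\tag{7}$$

**Theorem 1.** *Consider `Deco-FedSplit` (4)–(7) for Problem (1), where each $f_i$ is $\mu$-strongly convex and $L$-smooth. If the $\mathcal C_i^k$ are $D$-compressors, independent across workers and rounds, then for all $k\ge0$*

$$\mathbb E\|x^k-x^\star\|^2\le r^{2k}E_0 .\tag{8}$$

*Moreover,*

$$0<r^2-\max\{\rho^2,D\}\le\min\left\{\frac2{\sqrt n},\ \frac4{n|\rho^2-D|}\right\}.\tag{9}$$

*If the compressors have slack $\eta$, then (8) holds with $\eta^2/(1-\rho^2)$ added on the right.*

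*Proof.* Write $s=r^2$ and $b=1-2/n$, so that $b^2=1-\theta$. By (7), $s=\lambda\rho^2+1-\lambda$ and $1-\alpha=(1-\lambda)/s$. In particular $\lambda,\alpha\in(0,1)$. Define

$$v^k=h^k-\beta Je^k,\qquad U^k=\alpha\|v^k-z^\star\|^2+(1-\alpha)\|h^k-z^\star\|^2 .$$

Then $U^0=nE_0$. We use twice the identity

$$t\|y\|^2+(1-t)\|y'\|^2=\|ty+(1-t)y'\|^2+t(1-t)\|y-y'\|^2.\tag{10}$$

*The local step.* The argument of the reflection in (4) is $(Jv^k)_i$. By (2), $\|z^{k+1}-z^\star\|\le\rho\|v^k-z^\star\|$. Put $\delta=z^{k+1}-h^k$ and $u=h^k+\lambda\delta-z^\star$. Identity (10) with $t=\lambda$ gives

$$\|u\|^2+\lambda(1-\lambda)\|\delta\|^2=\lambda\|z^{k+1}-z^\star\|^2+(1-\lambda)\|h^k-z^\star\|^2\le sU^k.\tag{11}$$

*The compression step.* Condition on the first $k$ rounds. Write $q^{k+1}=p\delta+\nu$, so that $e^{k+1}=D\delta-\nu$. The blocks of $\nu$ are independent and centered. With $S=\|\delta\|^2+n\eta^2$, we get

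$$\mathbb E\|\nu\|^2\le pDS,\qquad \mathbb E\|e^{k+1}\|^2\le DS,\qquad \mathbb E\langle\nu,J\nu\rangle=-b\,\mathbb E\|\nu\|^2 .$$

By (5), $h^{k+1}=h^k+(\lambda I+\alpha\beta DJ)(\delta+\nu/p)$. The terms in $J\delta$ therefore cancel in the combination

$$\alpha v^{k+1}+(1-\alpha)h^{k+1}-z^\star=h^{k+1}-\alpha\beta Je^{k+1}-z^\star=u+\tfrac1p(\lambda I+\alpha\beta J)\nu .$$

Identity (10) with $t=\alpha$ now gives

$$\mathbb E\,U^{k+1}=\|u\|^2+\frac{\lambda^2-2\lambda\alpha\beta b+\alpha^2\beta^2}{p^2}\,\mathbb E\|\nu\|^2+\alpha(1-\alpha)\beta^2\,\mathbb E\|e^{k+1}\|^2 .$$

Both coefficients are nonnegative. Hence $\mathbb E\,U^{k+1}\le\|u\|^2+\Lambda S$, where

$$\Lambda=\frac Dp\Big[\lambda^2-2\lambda\alpha\beta b+\alpha\beta^2\big(\alpha+(1-\alpha)p\big)\Big].$$

Since $\alpha+(1-\alpha)p=p+\alpha D$, substituting $\beta$ and then $\alpha$ from (7) yields

$$\Lambda=\frac{D\lambda^2}{p}\cdot\frac{\theta\alpha+(1-\alpha)p}{\alpha+(1-\alpha)p}=\frac{D\lambda^2}{p}\cdot\frac{\theta\lambda\rho^2+(1-\lambda)p}{\lambda\rho^2+(1-\lambda)p}.\tag{12}$$

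*The choice of $r$.* Dividing (6) by $(1-\rho^2)^2$ gives $p(1-\lambda)(s-D)=\theta\rho^2D\lambda^2$. Since $s-D=\lambda\rho^2+(1-\lambda)p-D\lambda$, this reads

$$p(1-\lambda)\big(\lambda\rho^2+(1-\lambda)p\big)=D\lambda\big(\theta\lambda\rho^2+(1-\lambda)p\big).$$

Thus $\Lambda=\lambda(1-\lambda)$, and (11) implies

$$\mathbb E\,U^{k+1}\le\|u\|^2+\Lambda S\le sU^k+\lambda n\eta^2.\tag{13}$$

*The output.* We have $x^{k+1}-x^\star=\bar u+(\lambda/p)\bar\nu$, so

$$n\,\mathbb E\|x^{k+1}-x^\star\|^2\le\|u\|^2+\frac{D\lambda^2}{pn}S\le\|u\|^2+\Lambda S .$$

The last step uses $\Lambda\ge\theta D\lambda^2/p$, which follows from (12), and $\theta\ge1/n$. Taking full expectations and iterating (13) proves (8). The slack contributes at most $\lambda\eta^2/(1-s)=\eta^2/(1-\rho^2)$.

Finally, $(1-s)^2\le(1-\rho^2)(1-D)$, so (6) gives $(s-\rho^2)(s-D)\le4/n$. The smaller factor is $s-\max\{\rho^2,D\}$, and the larger is at least $|\rho^2-D|$. This proves (9). ∎

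Theorem 1 is the `FedSplit` bound with $r$ in place of $\rho$. The cost of compression is easiest to read from the time constants

$$\tau=\frac1{1-r^2},\qquad \tau_0=\frac1{1-\rho^2},\qquad \tau_c=\frac1{1-D}.$$

The bound (8) is at most $E_0\exp(-k/\tau)$, and (6) is equivalent to

$$(\tau-\tau_0)(\tau-\tau_c)=\theta\,\tau_0(\tau_0-1)\,\tau_c(\tau_c-1).\tag{14}$$

If $\tau_0\ge2\tau_c$, then $\tau-\tau_c\ge\tau_0/2$, and so

$$\tau\le\tau_0\,(1+8\tau_c^2/n).$$

For a fixed compressor, the relative slowdown thus vanishes as $n$ grows, uniformly over all large condition numbers.

**Example 2 (Sign compression).** For $u$ uniform on the unit sphere, $\mathbb E\|u\|_1\ge\sqrt{2d/\pi}$. Take $Q=\operatorname{sign}$, $B=1$ and $p=2/\pi$ in (3). Then $\mathbb E\|Q(u)\|^2=d\le\chi^2/p$, so the mean and variance computations of Lemma 1 apply with $D=1-2/\pi$. For $\kappa=10^4$ and $n=100$, (14) gives $\tau<1.04\,\tau_0$. Sending one bit per coordinate and one scalar increases the time constant by less than 4%.

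## 5. OPTIMALITY

A *rate-$R$ protocol* runs for $K$ rounds. In each round, every worker simultaneously sends one of at most $2^{Rd}$ messages. A message may be any measurable function of the worker's entire loss, all messages from earlier rounds, and shared randomness. The output $x^K$ is a function of the messages and the shared randomness.

Let $\mathcal E_K(d)$ be the infimum, over these protocols, of the worst-case value of $\mathbb E\|x^K-x^\star\|^2$ among problems (1) with $E_0\le1$ for $x^0=0$. Earlier lower bounds either restrict the form of the iterates [10, 15] or do not grow with $\kappa$ [16].

Define $G>1$ and $\zeta\in(0,1)$ by

$$G(G-1)=\theta\,\tau_0(\tau_0-1),\qquad \zeta=1-1/G.\tag{15}$$

Let $\rho_n=\rho$ for even $n$. For odd $n$, let $\rho_n$ be the value of $\rho$ at condition number $1+(\kappa-1)(n-1)/n$.

**Theorem 2.** *Let $n\ge2$, $\kappa>1$, $R>0$ and $D=4^{-R}$. Let $r$ be given by (6), and put $\underline r^2=\max\{\rho_n^2,\ D+(1-D)\zeta\}$. There is $c>0$, depending only on $n,\mu,L$, such that for every $K$*

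$$c\,\underline r^{2K}\le\liminf_{d\to\infty}\mathcal E_K(d)\le\limsup_{d\to\infty}\mathcal E_K(d)\le r^{2K}.$$

*Both $\underline r$ and $r$ tend to $\max\{\rho,2^{-R}\}$ as $n\to\infty$. For every even $n$,*

$$\frac1{1-r^2}\le\frac{1+\sqrt5}2\cdot\frac1{1-\underline r^2}.\tag{16}$$

The lower bound rests on the following proposition, proved in Sections 5.1–5.3.

**Proposition 1.** *There are random quadratic problems (1), with $\|\nabla f_i(0)\|$ bounded in terms of $n,\mu,L$, on which every sequence of $K$-round rate-$R$ protocols satisfies*

$$\liminf_{d\to\infty}\mathbb E\|x^K-x^\star\|^2\ge c\,\big(D+(1-D)\zeta\big)^K,$$

*where $D=4^{-R}$ and $c>0$ depends only on $n,\mu,L$.*

*Proof of Theorem 2.* *Upper bound.* Fix $R'\in(0,R)$ and $D'=4^{-R'}$. The unit ball can be covered by $2^{(R'+o(1))d}$ balls of radius $2^{-R'}$ [17]. Apply Lemma 1 to the nearest-center map with $B=1$. Replace the prefactor $\|v\|$ in (3) by an independent unbiased rounding to a multiple of $1/d$. This gives a $D'$-compressor with slack $\eta^2=1/(D'd^2)$.

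Over $K$ rounds all iterates are bounded independently of $d$, so the rounded norm takes $O(d)$ values. For large $d$, each message therefore fits in $Rd$ bits. Apply Theorem 1, let $d\to\infty$, and then let $R'\to R$.

*Lower bound.* Scaling the linear terms in Proposition 1 ensures $E_0\le1$ and changes only $c$. This gives the second term in $\underline r^2$.

For two workers $\zeta=\rho^2$, so Proposition 1 gives $c\rho^{2K}$ at every finite rate. For even $n$, give each of the two losses to $n/2$ workers. Two workers of rate $nR/2$ can simulate any protocol for this problem, which gives $c\rho^{2K}$.

For odd $n$, take two-worker losses $g_1,g_2$ with smoothness constant $\mu+(L-\mu)(n-1)/n$, and put $f_0=\mu\|\cdot\|^2/2$. Give $f_0+\frac n{n-1}(g_j-f_0)$ to $(n-1)/2$ workers for each $j=1,2$, and give $f_0$ to the last worker. These losses are $\mu$-strongly convex and $L$-smooth, and their average is $(g_1+g_2)/2$. The same simulation gives $c\rho_n^{2K}$.

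*Comparison.* The limits follow from (9), $\rho_n\to\rho$ and $\zeta\to0$. For even $n$, put $M=1/(1-\underline r^2)=\max\{\tau_0,G\tau_c\}$. By (14) and (15),

$$(\tau-\tau_0)(\tau-\tau_c)\le G\tau_c(G\tau_c-\tau_c)\le M(M-\tau_c).$$

Let $\varphi=(1+\sqrt5)/2$. If $\tau>\varphi M$, the left side exceeds $(\varphi-1)M(\varphi M-\tau_c)\ge M(M-\tau_c)$, a contradiction. This proves (16). ∎

### 5.1. The hard problems

Let $m=n-1$. For $g>0$, put $t(y)=(1-mgy)/(1+gy)$ and $\zeta_g=-t(\mu)t(L)/m$. A direct computation gives

$$\frac n{1-\zeta_g}=\frac{(1+g\mu)(1+gL)}{1/m+g^2\mu L}.$$

This is the Rayleigh quotient, at the vector $(1/\sqrt m,\ g\sqrt{\mu L})$, of the symmetric matrix with diagonal $(m,1)$ and off-diagonal entry $\sqrt m(\kappa+1)/(2\sqrt\kappa)$. Since $\tau_0(\tau_0-1)=(\kappa-1)^2/(16\kappa)$, its top eigenvalue is $nG$. Its top eigenvector is positive, so we can fix $g$ with $\zeta_g=\zeta$.

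As $t$ is decreasing and $\zeta>0$, we have $t(\mu)>0>t(L)$. Choose $\pi_0\in(0,1)$ with $(1-\pi_0)t(\mu)+\pi_0t(L)=0$. Then $(1-\pi_0)t(\mu)^2+\pi_0t(L)^2=m\zeta$.

Worker $i$ receives $(O_i,\xi_i)$, where $O_i$ is Haar on $SO(d)$ and $\xi_i$ is uniform on the unit sphere, all independently. For a fixed orthogonal projection $P$ of rank $\lfloor\pi_0d\rfloor$, set

$$H_i=\mu I+(L-\mu)O_iPO_i^T,\qquad \nabla f_i(x)=H_ix-\frac{(I+gH_i)\xi_i}{ng},\qquad M_i=t(H_i).$$

Thus $\operatorname{tr}M_i/d\to0$ and $\operatorname{tr}M_i^2/d\to m\zeta$. Trace-free responses of this kind are also the device behind vector approximate message passing [18].

For $a\in\mathbb R^{nd}$, let $a_{-i}=\frac1m\sum_{j\ne i}a_j$ and $\mathcal T(a)_i=M_ia_{-i}+\xi_i$. Every $a$ can be written as $a_i=x-mgu_i$ with $\sum_iu_i=0$, and then $a_{-i}=x+gu_i$. For any positive definite $H$,

$$(I+gH)\big(a_i-t(H)a_{-i}\big)=ng\,(Hx-u_i).\tag{17}$$

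This has two consequences. First, $a_i^\star=x^\star-mg\nabla f_i(x^\star)$ is a fixed point of $\mathcal T$. Second, for any symmetric matrices $M_i'$ with spectra in $[t(L),t(\mu)]$,

$$\|a\|\le C\,\big\|(a_i-M_i'a_{-i})_{i=1}^n\big\|,\tag{18}$$

where $C$ depends only on $n,\mu,L$. Indeed, write $M_i'=t(H_i')$ with $\mu I\preceq H_i'\preceq LI$. Then (17) bounds each $H_i'x-u_i$. Summing over $i$ bounds $x$, and hence each $u_i$.

### 5.2. Two lemmas

Let $Z,Z'$ denote independent $\mathcal N(0,I/d)$ vectors, independent of everything else. The first lemma is a version of the pinning, or correlation rounding, argument [19].

**Lemma 2.** *If $\|Y\|\le C$, there is a function $S$ of $Y$, taking $\exp(O(\sqrt d\log d))$ values, with $\mathbb E\|\operatorname{Cov}(Y\mid S)\|=O(d^{-1/2})$. The implied constants depend only on $C$.*

*Proof.* Let $\ell=\lceil\sqrt d\rceil$ and let $S_0$ be constant. Given $S_j$, take a top unit eigenvector $u_j$ of $\operatorname{Cov}(Y\mid S_j)$. Form $S_{j+1}$ by appending $\langle u_j,Y\rangle$, rounded to a multiple of $1/\ell$. The conditional variance along $u_j$ falls to at most $\ell^{-2}$, and variances in orthogonal directions do not increase on average. Hence

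$$\mathbb E\operatorname{tr}\operatorname{Cov}(Y\mid S_{j+1})\le\mathbb E\operatorname{tr}\operatorname{Cov}(Y\mid S_j)-\mathbb E\|\operatorname{Cov}(Y\mid S_j)\|+\ell^{-2}.$$

Summing shows that $\mathbb E\|\operatorname{Cov}(Y\mid S_j)\|\le C^2/\ell+\ell^{-2}$ for some $j<\ell$. Take $S=S_j$. ∎

The second lemma says that, after $O(d)$ bits about a worker have been revealed, its response to a well-spread direction still looks Gaussian.

**Lemma 3.** *Let $M=M_i$, and let $Y$ be a function of worker $i$'s data with $\|Y\|\le C$. Let $\mathcal A$ be an event for that data with probability at least $\exp(-Cd)$. Let $w$ be an independent, finitely valued random vector with $\|w\|\le C$ and $\|\mathbb Eww^T\|\le\delta$. For each value of $w$, let $W(w)$ be the $W_2$ distance between the laws of*

$$Y+Mw\qquad\text{and}\qquad Y+\sqrt{m\zeta}\,\|w\|Z$$

*conditional on $\mathcal A$. Then $\mathbb E\,W(w)^2\to0$ as $\delta\to0$ and $d\to\infty$, uniformly for fixed $C$.*

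*Proof.* Both laws have bounded fourth moments, so it suffices to show that the mean $W_1$ distance tends to zero. For each $w$, choose a 1-Lipschitz function $\psi_w$ attaining the dual formula for $W_1$. Set

$$F(y,M)=\mathbb E_w\Big[\psi_w(y+Mw)-\mathbb E_Z\,\psi_w\big(y+\sqrt{m\zeta}\,\|w\|Z\big)\Big].$$

The mean $W_1$ distance equals $\mathbb E[F(Y,M)\mid\mathcal A]$. The function $F$ is bounded and 2-Lipschitz in $y$. It is $\sqrt\delta$-Lipschitz in $M$ for the Frobenius norm, because $\mathbb E_w\|(M-M')w\|^2\le\delta\|M-M'\|_F^2$.

Fix a unit vector $u$ and consider the unconditioned law of $Mu$. It is invariant under rotations that fix $u$. Also $\langle u,Mu\rangle\to0$ and $\|Mu\|^2\to m\zeta$ in mean square. Hence $W_1(Mu,\sqrt{m\zeta}Z)\to0$, and $\mathbb EF(y,M)\le o(1)$ uniformly in $y$.

A function on $SO(d)$ with Frobenius Lipschitz constant $\ell$ exceeds its Haar mean by $x$ with probability at most $\exp(-(d-2)x^2/(24\ell^2))$ [20, Theorem 5.17]. The matrix $M$ is Lipschitz in $O_i$, with a constant independent of $d$. Take a $\delta$-net of the ball of radius $C$ with at most $(3C/\delta)^d$ points. Conditional on $\mathcal A$, the probability that $F(y,M)>\mathbb EF(y,M)+\delta^{1/4}$ at some net point is at most

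$$\exp\big(Cd+d\log(3C/\delta)-c'd\,\delta^{-1/2}\big)$$

for a constant $c'>0$. For small $\delta$ this is at most $\exp(-d)$. Therefore $\mathbb E[F(Y,M)\mid\mathcal A]\le2\delta+\delta^{1/4}+o(1)$. ∎

We also use the entropy power $\mathsf N(Y)=\frac d{2\pi e}\exp(2\mathsf h(Y)/d)$, where $\mathsf h$ is differential entropy. Its use in rate-limited converses is classical; see, e.g., [21]. We need three facts.

- **(E1)** $\mathsf N(Y)\le\mathbb E\|Y-a\|^2$ for every constant vector $a$ [22].
- **(E2)** $\mathsf N(Y+\sigma Z)\ge\mathsf N(Y)+\sigma^2$, by the entropy power inequality [22].
- **(E3)** If $\mathbb E\|Y\|^2,\mathbb E\|Y'\|^2\le C$ and $\sigma>0$, then $|\mathsf h(Y+\sigma Z')-\mathsf h(Y'+\sigma Z')|\le C'd\,W_2(Y,Y')$, where $C'$ depends only on $C$ and $\sigma$ [23, Propositions 1 and 2]. The two entropy powers therefore differ by $O(W_2(Y,Y'))$.

### 5.3. Proof of Proposition 1

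All limits are as $d\to\infty$ with the other parameters fixed. By averaging, we may assume that the protocol is deterministic. We may also project $x^K$ onto a ball of constant radius that contains every possible $x^\star$.

*Step 1: enlarging the transcript.* Fix $\varepsilon>0$. Add a round $K+1$ in which worker $i$ sends a vector $\hat a_i$ within distance $\varepsilon$ of $x^K-mg\nabla f_i(x^K)$. This takes $O(d)$ bits, and

$$\|\hat a_i-a_i^\star\|\le(1+mgL)\|x^K-x^\star\|+\varepsilon.\tag{19}$$

We also append a label to every message. Let $\Pi_k$ be the transcript of $k$ rounds, including labels, and define recursively

$$a^0=0,\qquad Y^k=\mathcal T(a^k),\qquad a^{k+1}=\mathbb E[Y^k\mid\Pi_{k+1}].$$

These vectors are bounded independently of $d$. In round $k+1$, worker $i$'s label comes from Lemma 2, applied to the law of $Y_i^k$ given $\Pi_k$ and that worker's new message. A label takes $o(d)$ bits.

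Each labelled message depends only on its sender's data and the earlier transcript. Given $\Pi_k$, the workers' data are therefore independent, and each follows its prior conditioned on an event. Moreover, the law of worker $i$'s data given $\Pi_{k+1}$ depends only on $\Pi_k$ and its own labelled message. In particular,

$$\mathbb E\|\operatorname{Cov}(Y_i^k\mid\Pi_{k+1})\|\to0.\tag{20}$$

*Step 2: the new part of each response is almost Gaussian.* Put

$$\Sigma_i^k=\mathbb E\big[(Y_i^k-a_i^k)(Y_i^k-a_i^k)^T\mid\Pi_k\big].$$

We show by induction that

$$\mathbb E\|\Sigma_i^k\|\to0\qquad\text{for all } i \text{ and } 0\le k\le K+1.\tag{21}$$

Initially $\Sigma_i^0=I/d$. Assume (21) at some $k\le K$. Let $\Delta^k=a^{k+1}-a^k$ and $w_i=\Delta^k_{-i}$, so that $Y_i^{k+1}=Y_i^k+M_iw_i$.

Given $\Pi_k$, the vector $\Delta_j^k$ depends only on worker $j$'s data. By Jensen's inequality, its conditional second-moment matrix is at most $\Sigma_j^k$. Hence $w_i$ is conditionally independent of worker $i$'s data, and $\|\mathbb E[w_iw_i^T\mid\Pi_k]\|\to0$ in probability. Also $\|\mathbb E[\Delta_j^k\mid\Pi_k]\|^2\le\|\Sigma_j^k\|$, so the cross terms in $\mathbb E\|w_i\|^2$ tend to zero and

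$$m\sum_i\mathbb E\|w_i\|^2=\mathbb E\|\Delta^k\|^2+o(1).\tag{22}$$

Now condition on $\Pi_k$ and worker $i$'s next labelled message. This pair takes at most $\exp((C-1)d)$ values, for some constant $C$. Except with probability $\exp(-d)$, its observed value has probability at least $\exp(-Cd)$, and then so does the event on which worker $i$'s data is conditioned. Lemma 3 and boundedness give

$$\mathbb E\,W_2^2\Big(\operatorname{law}(Y_i^{k+1}\mid\Pi_{k+1}),\ \operatorname{law}\big(Y_i^k+\sqrt{m\zeta}\,\|w_i\|Z\mid\Pi_{k+1}\big)\Big)\to0.\tag{23}$$

The second law has mean $a_i^{k+1}$ and covariance $\operatorname{Cov}(Y_i^k\mid\Pi_{k+1})+O(1/d)I$. With (20), this proves (21) at $k+1$.

*Step 3: a potential that cannot fall quickly.* Fix $\sigma>0$ and define

$$V^k=\mathbb E\|Y^k-a^k\|^2,\qquad N^k=\sum_i\mathbb E\,\mathsf N(Y_i^k+\sigma Z'\mid\Pi_k),$$

where $\mathsf N(\cdot\mid\Pi_k)$ is the entropy power of the conditional law. By orthogonality, $\mathbb E\|Y^k-a^{k+1}\|^2=V^k-\mathbb E\|\Delta^k\|^2$. With (22) and (23), this gives

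$$V^{k+1}=V^k-(1-\zeta)\,\mathbb E\|\Delta^k\|^2+o(1).\tag{24}$$

Let $k<K$ and condition on $\Pi_k$. Worker $i$'s labelled message lowers the entropy of $Y_i^k+\sigma Z'$ by at most $Rd\ln2+o(d)$ on average. The other messages do not affect its law. By Jensen's inequality,

$$\sum_i\mathbb E\,\mathsf N(Y_i^k+\sigma Z'\mid\Pi_{k+1})\ge DN^k-o(1).$$

Applying (E2), (22), (23) and (E3), we obtain

$$N^{k+1}\ge DN^k+\zeta\,\mathbb E\|\Delta^k\|^2-o(1).\tag{25}$$

For $k=K$, the same inequality holds with $D$ replaced by $0$.

Set $\Phi^k=\zeta(V^k+n\sigma^2)+(1-\zeta)N^k$. By (E1), $N^k\le\Phi^k\le V^k+n\sigma^2$. The terms in $\Delta^k$ cancel between (24) and (25), so for $k<K$

$$\Phi^{k+1}\ge\Phi^k-(1-\zeta)(1-D)N^k-o(1)\ge\big(D+(1-D)\zeta\big)\Phi^k-o(1).$$

Likewise $\Phi^{K+1}\ge\zeta\Phi^K-o(1)$. We have $\Phi^0\ge\zeta n$, and $V^{K+1}$ does not depend on $\sigma$. Letting $\sigma\to0$ gives

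$$\liminf_{d\to\infty}V^{K+1}\ge n\zeta^2\big(D+(1-D)\zeta\big)^K.\tag{26}$$

*Step 4: returning to the output.* In this step, $C$ denotes constants that depend only on $n,\mu,L$. Let $\bar{\mathcal T}=\mathbb E[\mathcal T\mid\Pi_{K+1}]$. The matrices $\mathbb E[M_i\mid\Pi_{K+1}]$ in this affine map have spectra in $[t(L),t(\mu)]$. By (21),

$$\mathbb E\|\bar{\mathcal T}(a^{K+1})-a^{K+1}\|^2\to0 .$$

Since $\hat a$ is determined by $\Pi_{K+1}$ and $\mathcal T(a^\star)=a^\star$,

$$\mathbb E\|\bar{\mathcal T}(\hat a)-\hat a\|^2\le\mathbb E\|\mathcal T(\hat a)-\hat a\|^2\le C\,\mathbb E\|\hat a-a^\star\|^2 .$$

Applying (18) to $a^{K+1}-\hat a$ gives $\mathbb E\|a^{K+1}-\hat a\|^2\le C\,\mathbb E\|\hat a-a^\star\|^2+o(1)$. By (19),

$$V^{K+1}\le C\,\mathbb E\|a^{K+1}-a^\star\|^2\le C\big(\mathbb E\|x^K-x^\star\|^2+\varepsilon^2\big)+o(1).$$

Combine this with (26) and let $\varepsilon\to0$. ∎

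## 6. CONCLUSION

For smooth, strongly convex losses and independently randomized compressors, `Deco-FedSplit` removes the error floor of `Eco-FedSplit` and converges in mean square at the explicit rate (6). With many workers, its contraction factor approaches that of uncompressed `FedSplit` whenever $D\le\rho^2$. In high dimension, the limiting factor $\max\{\rho,2^{-R}\}$ is optimal among all rate-$R$ protocols. Our results assume exact proximal steps and an uncompressed downlink, and they do not determine the optimal factor for finite $n>2$.
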